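# Depth-Independent Stability of the Unfolded Forward-Backward Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Lipschitz constant, with respect to the observed data, of a network obtained by unfolding $m$ forward-backward iterations. For a noninjective degradation operator and without strong convexity, the available bounds diverge with $m$. We determine the activations for which this divergence is real. The constant is bounded uniformly in the depth and in the learned parameters, for every degradation operator, if and only if the Jacobians of the activations satisfy a polyhedrality condition. All separable convex penalties satisfy it, and so does anisotropic total variation. A norm or a constraint satisfies it only if it is polyhedral. For separable penalties we give an explicit determinantal bound. The bound is exponential in the dimension of the kernel, and we prove that this cannot be avoided, even for standard iterative soft thresholding. We also show that the $m$-th iterate of that algorithm can have a Lipschitz constant of order $\sqrt m$ while its limit is $3$-Lipschitz.

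## 1 Introduction

**Inverse problems.** Let $T\neq0$ be a linear operator from $\mathcal X=\mathbb R^N$ to a Euclidean space $\mathcal Y$. A signal $\overline x$ is to be estimated from $y=T\overline x+w$, where $w$ is a perturbation. In inpainting, super-resolution or undersampled tomography, $T$ has a kernel, so part of the estimate is determined by the prior alone.

**Variational problem.** A classical estimate is obtained by solving

$$\underset{x\in\mathcal X}{\text{minimize}}\ \ \frac12\|Tx-y\|^2+\frac\tau2\|x\|^2+g(x)-\langle c,x\rangle, \tag{1}$$

where $\tau\ge0$, $g$ is convex, and $c\in\mathcal X$ accounts, for instance, for a prior mean. The choice $\tau=0$, $c=0$, $g=\mu\|\cdot\|_1$ gives the Lasso.

**Neural network.** Unfolding the forward-backward algorithm and freeing its parameters [1, 2] leads to

$$x_n=R_n\big(x_{n-1}-\lambda_n(T^*T+D_n^*D_n)x_{n-1}+\lambda_n\eta_nT^*y+c_n\big),\qquad 1\le n\le m. \tag{2}$$

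Here $R_n$ is a proximity operator, $\lambda_n$ a stepsize, $D_n$ a Tikhonov operator, $\eta_n$ a cumulated leakage factor, and $c_n$ a bias.

An error on $y$ enters every layer. The activations can move it into $\ker T$, where the data term does not damp it. We ask whether it can accumulate there without limit, and how the stability of (2) compares with that of (1).

**Related works and contributions.** Our starting point is the work of Chouzenoux, Della Valle and Pesquet [1]. They bound the sensitivity of (2) to the data by means of the certificates of [3], and they call for tighter estimates. Their bounds use only the firm nonexpansiveness of $R_n$. When $T$ has a kernel and there is no Tikhonov term, strong convexity or leakage, these bounds grow at least like $\sum_n\lambda_n$. The classical energy estimate for the Landweber iteration [4] gives $(\sum_n\lambda_n)^{1/2}$. Depth-independent estimates for unfolded iterations rely on a contraction property [5, 6]; see [7] for a survey. A transient growth of their Jacobians with respect to parameters is analyzed in [6, 8].

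More is known about Problem (1). Polyhedra are characterized by the Lipschitz continuity of their slices [9], and Lasso-type solution sets depend on the data in a Lipschitz manner (see, e.g., [10]). Weighted least squares solutions are bounded uniformly over diagonal weights [11, 12] and over finitely generated cones of weights [13]. These results concern minimizers, not iterates.

Our first tool comes from the theory of products of projections. Orbits of projections onto finitely many affine subspaces are bounded [14, 15]. Dually, orbits of finitely many linear paracontractions have finite length [16, 17]. Lemma 4.1 below is a variant of these facts, and we claim no novelty for it. Polyhedrality also yields bounded sensitivity in continuous time [18, 19], but for perturbations with a bounded time integral, which excludes a persistent error on $y$.

This paper makes three contributions.

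1. We characterize the sets of activations for which (2) is stable uniformly in the depth, for every $T$ (Theorem 4.1). They are exactly those for which (1) is uniformly stable, for every $T$.
2. For separable activations, we give an explicit bound that depends on $T$ alone (Theorem 4.2).
3. We prove that this bound is sharp in its dependence on $\dim\ker T$, already for the iterative soft thresholding algorithm (ISTA) with fixed parameters (Theorem 4.3). The network can thus be exponentially less stable than the problem that it solves.

**Outline.** Section 2 fixes the notation, and Section 3 introduces the relevant class of activations. The main results are proved in Section 4 and illustrated in Section 5. Section 6 concludes.

## 2 Notation

We write $I$ for the identity, $A^\dagger$ for the pseudoinverse of $A$, $P_F$ for the projector onto $F$, and $d(\cdot,F)$ for the distance to $F$. The canonical basis of $\mathcal X$ is $(e_i)$, and $T_S$ consists of the columns of $T$ indexed by $S$. We denote by $\operatorname{Lip}(x_m)$ the Lipschitz constant of $y\mapsto x_m$ for fixed $x_0$.

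The set of proper lower semicontinuous convex functions on $\mathcal X$ is $\Gamma_0(\mathcal X)$. For $g\in\Gamma_0(\mathcal X)$, the operator $R=\operatorname{prox}_g$ is nonexpansive and is the gradient of a convex function [20]. Its Jacobian $R'(p)$ therefore exists almost everywhere and is symmetric, with spectrum in $[0,1]$. We call $R$ *separable* if it applies a nondecreasing nonexpansive function to each coordinate.

Two quantities attached to $T$ will be used:

$$\kappa(T)=\max_S\|T_S^\dagger\|,\qquad \Delta(T)=\text{the smallest nonzero principal minor of }P_{\ker T}.$$

The empty minor equals $1$. If $G$ is invertible, then $\|(GT_S)^\dagger\|\le\|G^{-1}\|\,\|T_S^\dagger\|$, so that

$$\kappa(GT)\le\|G^{-1}\|\,\kappa(T). \tag{3}$$

## 3 Considered neural network architecture

### 3.1 Activations of polyhedral type

A *finite cone* is a convex cone generated by finitely many symmetric positive semidefinite operators. After enlarging it, we may take its generators of the form $v_jv_j^*$ with $\|v_j\|=1$.

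**Definition 1.** A set $\mathcal R$ of proximity operators is *of polyhedral type* if there is a finite cone $\mathcal K$ with the following property. For all $R\in\mathcal R$ and $p,p'\in\mathcal X$,

$$Rp-Rp'=(I-H)(p-p')\quad\text{for some }H\in\mathcal K\text{ with }\|H\|\le1. \tag{4}$$

**Remark 3.1.** It suffices that $I-R'(p)\in\mathcal K$ almost everywhere. Integration along segments then gives (4) for almost every $(p,p')$. The remaining pairs follow by compactness of $\{H\in\mathcal K:\|H\|\le1\}$.

### 3.2 Examples

The following lemma is a form of the convexity property in [12].

**Lemma 3.1.** *Let $M$ be positive definite, let $v_1,\dots,v_l\in\mathcal X$, and let $t_1,\dots,t_l\ge0$. Denote by $Q_J$ the projector onto $\{v_j:j\in J\}^\perp$. Then $(M+\sum_jt_jv_jv_j^*)^{-1}$ is a convex combination of the operators $(Q_JMQ_J)^\dagger$, $J\subset\{1,\dots,l\}$.*

*Proof.* By the Sherman–Morrison formula, the inverse moves monotonically along a segment when a single $t_j$ varies. For $t\ge\max_jt_j$, it therefore lies in the convex hull of the operators $(M+t\sum_{j\in J}v_jv_j^*)^{-1}$. These converge to $(Q_JMQ_J)^\dagger$ as $t\to+\infty$. ∎

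**Proposition 3.1.** *The following sets are of polyhedral type.*

1. *For fixed $v_1,\dots,v_l$, the proximity operators of all proper functions $\sum_j\varphi_j(\langle v_j,\cdot\rangle)$ with $\varphi_j\in\Gamma_0(\mathbb R)$.*
2. *For a fixed piecewise linear-quadratic $g\in\Gamma_0(\mathcal X)$, the set $\{\operatorname{prox}_{\mu g}:\mu>0\}$.*

*Proof.* 1. If the $\varphi_j$ are differentiable, subtracting optimality conditions gives $p-p'=(I+\sum_jt_jv_jv_j^*)(Rp-Rp')$ with $t_j\ge0$. By Lemma 3.1, (4) holds with $H$ in the convex hull of the operators $I-Q_J$. In general, replace each $\varphi_j$ by its Moreau envelopes. The resulting penalties increase to the given one, so their proximity operators converge pointwise, and (4) passes to the limit.

2. The map $\operatorname{prox}_g$ is piecewise affine [20, Proposition 12.30]. Let $A$ range over its finitely many linear parts. We have $\operatorname{prox}_{\mu g}(\mu p+(1-\mu)\operatorname{prox}_gp)=\operatorname{prox}_gp$, and the argument on the left ranges over $\mathcal X$. Hence $\operatorname{prox}_{\mu g}$ has linear parts $A(\mu I+(1-\mu)A)^{-1}$. Each is diagonal in an orthonormal basis that does not depend on $\mu$, and Remark 3.1 applies. ∎

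The first item covers all separable activations at once. It also covers anisotropic total variation, convex fields of experts with fixed filters, and their sums with polyhedral constraints.

For later comparison, we record the stability of Problem (1).

**Proposition 3.2.** *Let $g\in\Gamma_0(\mathcal X)$ be separable and let $\tau>0$. The solution to (1) is a $\kappa(T)$-Lipschitz function of $y$. The same holds for the Lasso if its solution is unique for every $y$.*

*Proof.* Let $\delta$ be the difference of the solutions for $y+w$ and $y$, and let $S$ be its support. By coordinatewise monotonicity of $\partial g$, we have $(T_S^*T_S+\tau I+\Lambda)\delta_S=T_S^*w$ with $\Lambda$ diagonal and nonnegative. By Lemma 3.1, $\delta$ is a convex combination of vectors $(T_{S'}^*T_{S'}+\tau I)^{-1}T_{S'}^*w$, extended by zero. Each has norm at most $\kappa(T)\|w\|$. For the Lasso, let $\tau\to0$. ∎

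## 4 Stability at arbitrary depth

Section 4.1 states the assumptions, and Section 4.2 treats the linear recursions obeyed by differences of trajectories. The characterization is proved in Section 4.3. Sections 4.4 and 4.5 give upper and lower bounds in the separable case.

### 4.1 Assumptions

Given a finite cone $\mathcal K_0$ and $\varepsilon\in\,]0,1]$, we call network (2) *admissible* if, for every $n$,

$$\lambda_n>0,\qquad|\eta_n|\le1,\qquad D_n^*D_n\in\mathcal K_0,\qquad\lambda_n\|T^*T+D_n^*D_n\|\le2-\varepsilon.$$

The condition on $D_n$ holds if $D_n=\sqrt{\tau_n}D$ with $\tau_n\ge0$. It also holds if all $D_n^*D_n$ are diagonal in one orthonormal basis, as in [1]. No commutation with $T^*T$ is required.

### 4.2 Switched linear recursions

A linear operator $A$ is a *paracontraction* if $\|Au\|<\|u\|$ whenever $Au\neq u$. In that case $\operatorname{Fix}A=\operatorname{Fix}A^*$, and $A$ is a strict contraction of $(\operatorname{Fix}A)^\perp$.

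**Lemma 4.1.** *Let $\mathcal F$ be a finite set of pairs $(A,B)$, where $A$ is a paracontraction and $\operatorname{ran}B\perp\operatorname{Fix}A$. There is a constant $L$ that bounds every sequence*

$$u_0=0,\qquad u_t=A_tu_{t-1}+B_tw_t,\qquad(A_t,B_t)\in\operatorname{conv}\mathcal F,\quad\|w_t\|\le1.$$

*Proof.* Each $u_n$ is affine in each pair, so we may assume that $(A_t,B_t)\in\mathcal F$. It suffices to bound $u_n$ when $\|u_s\|\le\|u_n\|$ for all $s\le n$.

Set $F_{n+1}=\mathcal X$, $F_t=F_{t+1}\cap\operatorname{Fix}A_t$, and $r_t=d(u_n,F_t)$. For $t-1\le s\le n$ we have $u_n-u_s\perp F_t$, hence

$$r_t^2=d(u_s,F_t)^2+\big(\|u_n\|^2-\|u_s\|^2\big). \tag{5}$$

Both terms on the right are nonnegative. Moreover $r_{n+1}=0$ and $r_1=\|u_n\|$.

Let $a$ and $a'$ be the distances from $u_{t-1}$ and $u_t$ to $\operatorname{Fix}A_t$. Then $a'\le qa+\beta$, where $q<1$ and $\beta$ depend only on $\mathcal F$. By (5),

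$$a^2-a'^2=\|u_{t-1}\|^2-\|u_t\|^2\le\|u_n\|^2-\|u_t\|^2\le r_{t+1}^2.$$

It follows that $a'\le(r_{t+1}+\beta)/(1-q)$.

Only finitely many subspaces occur. There is thus a constant $\gamma$, depending only on $\mathcal F$, such that $d(u_t,F_t)\le\gamma\,(d(u_t,F_{t+1})+a')$. Using (5) again,

$$r_t\le\gamma(r_{t+1}+a')+r_{t+1}.$$

Hence $r_t+1\le C(r_{t+1}+1)$, with $C$ depending only on $\mathcal F$. Finally, $r_t=r_{t+1}$ unless $\dim F_t<\dim F_{t+1}$, which happens at most $N$ times. Therefore $\|u_n\|\le C^N$. ∎

### 4.3 Characterization of the stable activations

Necessity rests on the following converse to the boundedness theorem of [13].

**Lemma 4.2.** *Let $\mathcal H$ be a set of symmetric positive semidefinite operators on a Euclidean space. Suppose that, for every subspace $M$, there is a constant $C_M$ such that*

$$(\forall H\in\mathcal H)(\forall w\in M^\perp)(\exists\,\xi\in M)\qquad P_MH(\xi+w)=0,\quad\|\xi\|\le C_M\|w\|. \tag{6}$$

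*Then $\mathcal H$ is contained in a finite cone.*

*Proof.* We use induction on the dimension, the zero-dimensional case being trivial. Since (6) is invariant under scaling, we may assume that all elements of $\mathcal H$ have trace $1$. By compactness, it suffices to show that each $H_0\in\overline{\mathcal H}$ has a neighborhood whose intersection with $\mathcal H$ lies in a finite cone.

Let $M=\ker H_0$, which is a proper subspace. Decompose $H\in\mathcal H$ on $M\oplus M^\perp$ as

$$H=\begin{pmatrix}A&B\\B^*&E\end{pmatrix}.$$

The blocks $A$ inherit (6) on the space $M$. By induction, there are fixed unit vectors $v_1,\dots,v_l\in M$ such that $A=\sum_ja_jv_jv_j^*$ with $a_j\ge0$. Note that $\sum_ja_j=\operatorname{tr}A$.

By (6), $B=AZ$ with $Z=A^\dagger B$ and $\|Z\|\le C_M$. Fix a finite set $V\subset M^\perp$ whose convex hull contains the ball of radius $C_M$ in $M^\perp$. Write $Z^*v_j=\sum_{z\in V}\theta_{j,z}z$ as a convex combination, and set

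$$H'=\sum_j\sum_{z\in V}a_j\theta_{j,z}(v_j+z)(v_j+z)^*.$$

The operator $H'$ lies in a fixed finite cone. Its first block row is $(A,B)$, and its last diagonal block is $O(\operatorname{tr}A)$.

Thus $H-H'$ acts on $M^\perp$ only. As $H\to H_0$ we have $\operatorname{tr}A\to0$, so $H-H'\to H_0$. Since $H_0$ is positive definite on $M^\perp$, it is interior to a polytope of positive definite operators on $M^\perp$. This polytope contains $H-H'$ for $H$ near $H_0$. Adding its vertices to the generators completes the proof. ∎

**Theorem 4.1.** *For a set $\mathcal R$ of proximity operators on $\mathcal X$, the following are equivalent.*

1. *$\mathcal R$ is of polyhedral type.*
2. *For every $T$, $\mathcal K_0$ and $\varepsilon$, there is a constant $L$ such that every admissible network with activations in $\mathcal R$, of any depth, satisfies*
$$\|x_m-x_m'\|\le\|x_0-x_0'\|+L\|y-y'\|$$
*for all inputs $(x_0,y)$ and $(x_0',y')$.*
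3. *For every $T$ with $\|T\|\le1$, the stationary networks*
$$x_n=R\big(x_{n-1}-T^*(Tx_{n-1}-y)+c\big) \tag{7}$$
*have $\operatorname{Lip}(x_m)$ bounded uniformly in $m$, $R\in\mathcal R$, $c$ and $x_0$.*
4. *For every $T$ with $\|T\|\le1$, the solution to (1) is Lipschitz in $y$, uniformly in $\tau\in\,]0,1/2]$, $c$, and $g$ such that $\operatorname{prox}_g\in\mathcal R$.*

*Proof.* **1 ⇒ 2.** The layers are nonexpansive for fixed $y$, so we may assume that $x_0=x_0'$. Enlarge the cone $\mathcal K$ of Definition 1 so that it contains $\mathcal K_0$, and split each layer into its affine part and its activation. By (4), the difference of the two trajectories, divided by $\|y-y'\|$, obeys a recursion with $\|w_t\|\le1$ and pairs

$$(A,B)=(I-\lambda T^*T-K,\ \lambda T^*),\qquad\lambda\ge0,\quad K\in\mathcal K,\quad\|\lambda T^*T+K\|\le2-\varepsilon.$$

Choose a polytope $\mathcal P$ of symmetric operators that contains the closed ball of radius $2-\varepsilon$ and lies in the open ball of radius $2$. The set

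$$\{(\lambda,K)\in[0,+\infty[\times\mathcal K:\ \lambda T^*T+K\in\mathcal P\}$$

is a bounded polyhedron. At each of its finitely many vertices, $A$ is symmetric with spectrum in $]-1,1]$, hence a paracontraction. Moreover $\operatorname{Fix}A\subset\ker(\lambda T)=(\operatorname{ran}B)^\perp$. Lemma 4.1 applies.

**2 ⇒ 3 and 4.** The first implication is immediate. For the second, take $R_n=\operatorname{prox}_g$, $\lambda_n=\eta_n=1$, $D_n=\sqrt\tau I$ and $c_n=c$. This network is admissible with $\varepsilon=1/2$. Its layer is a contraction whose fixed point solves (1).

**3 or 4 ⇒ 1.** Let $\mathcal H$ be the set of all operators $I-R'(p)$ with $R\in\mathcal R$. By Lemma 4.2 and Remark 3.1, it suffices to prove (6) for a proper subspace $M$.

Take $T=P_{M^\perp}$, and let $L$ be the assumed uniform bound. Fix $H=I-R'(p)$ and $w\in M^\perp$. We claim that there exists $\delta$ such that

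$$\delta=(I-H)(P_M\delta+w),\qquad\|\delta\|\le L\|w\|. \tag{8}$$

Under 3, choose $x_0=Rp$ and $c=p-P_MRp$. For $y=0$, the argument of $R$ equals $p$ in every layer. The derivatives of the iterates in the direction $w$ thus satisfy $\delta_n=(I-H)(P_M\delta_{n-1}+w)$ and $\|\delta_n\|\le L\|w\|$. Any cluster point of their Cesàro means satisfies (8).

Under 4, the solution is characterized by $x=R(P_Mx-\tau x+Ty+c)$. Choose $c=p-P_MRp+\tau Rp$, so that $x=Rp$ for $y=0$. A cluster point of the difference quotients in the direction $w$ satisfies $\delta=(I-H)(P_M\delta-\tau\delta+w)$ and $\|\delta\|\le L\|w\|$. Letting $\tau\to0$ along a subsequence gives (8).

Applying $P_M$ to (8) yields (6) with $\xi=P_M\delta$. ∎

For constraints and norms, the condition takes a simple form.

**Corollary 4.1.** *Let $g$ be the indicator function or the support function of a nonempty closed convex set $C$. The properties in Theorem 4.1 hold for $\mathcal R=\{\operatorname{prox}_g\}$ if and only if $C$ is a polyhedron.*

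The proof is in Appendix A. In particular, the properties fail for group sparsity norms, isotropic total variation and the nuclear norm.

**Remark 4.1.** Under the conditions of Theorem 4.1, suppose that the iterates converge to $x_\infty(y)$. Then $x_\infty$ is $L$-Lipschitz, even when the minimizer is not unique. Furthermore,

$$\|x_m(y+w)-x_\infty(y)\|\le\|x_m(y)-x_\infty(y)\|+L\|w\|,$$

so no stopping rule is needed to obtain an error of order $\|w\|$.

### 4.4 An explicit bound for separable activations

**Theorem 4.2.** *In (2), let the $R_n$ be separable, $D_n=0$, $|\eta_n|\le1$ and $0<\lambda_n\le\|T\|^{-2}$. Then*

$$\operatorname{Lip}(x_m)\le\min\Bigg\{\Big(\sum_{n=1}^m\lambda_n\Big)^{1/2},\ \frac{\|T^\dagger\|}{\sqrt{\Delta(T)}}\Bigg\}. \tag{9}$$

*In addition,*

$$\frac1{\sqrt{\Delta(T)}}\le\big(\|T\|\,\kappa(T)\big)^{\min\{\dim\ker T,\ \operatorname{rank}T\}}. \tag{10}$$

*Proof.* **Reduction.** A separable activation acts on a difference as a diagonal matrix with entries in $[0,1]$. By convexity, we may take these entries in $\{0,1\}$. It thus suffices to bound sequences that start at $u_0=0$ and consist of two kinds of steps:

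- *erasures*, which set one coordinate to zero;
- *gradient steps* $u'=u-\lambda T^*(Tu-w)$, with $\|w\|\le1$.

Erasures do not increase the norm. For a gradient step, $\lambda\|T\|^2\le1$ gives

$$\|u'\|^2-\|u\|^2\le\lambda\big(\|Tu-w\|^2-2\langle Tu,Tu-w\rangle\big)\le\lambda\big(1-\|Tu\|^2\big). \tag{11}$$

This proves the first bound in (9).

**The last step.** Let $n$ be such that $\|u_s\|<\|u_n\|$ for all $s<n$. Step $n$ is a gradient step, and $\|Tu_{n-1}\|<1$ by (11). This step preserves the component in $\ker T$, and $\lambda\le\|T^\dagger\|^2$. Hence

$$d(u_n,\ker T)^2\le\|T^\dagger\|^2\|Tu_{n-1}\|^2+\lambda\big(1-\|Tu_{n-1}\|^2\big)\le\|T^\dagger\|^2.$$

**Going backward.** Set $F_{n+1}=\ker T$. Let $F_t=F_{t+1}\cap e_i^\perp$ if step $t$ erases coordinate $i$, and $F_t=F_{t+1}$ otherwise. With $r_t=d(u_n,F_t)$, identity (5) holds as before. We have $r_{n+1}\le\|T^\dagger\|$ and $r_1=\|u_n\|$.

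Suppose that $F_t\ne F_{t+1}$. Then step $t$ erases a coordinate $i$ with $a=P_{F_{t+1}}e_i\neq0$, and $F_{t+1}$ is the orthogonal sum of $F_t$ and $\mathbb Ra$. Since $\langle e_i,u_t\rangle=0$ and $u_n-u_t\perp a$,

$$|\langle a,u_n\rangle|=|\langle e_i-a,u_t\rangle|\le\sqrt{1-\|a\|^2}\;d(u_t,F_{t+1})\le\sqrt{1-\|a\|^2}\;r_{t+1}.$$

Therefore

$$r_t^2=r_{t+1}^2+\frac{\langle a,u_n\rangle^2}{\|a\|^2}\le\frac{r_{t+1}^2}{\|a\|^2}.$$

Let $J$ collect the coordinates at which the dimension drops, and let $P=P_{\ker T}$. The successive vectors $a$ are the Gram–Schmidt orthogonalization of $(Pe_i)_{i\in J}$. The product of their squared norms is thus $\det P_{JJ}\ge\Delta(T)$. This proves (9).

**Proof of (10).** Let $P_{JJ}$ be nonsingular, and let $S$ be the complement of $J$. No nonzero vector of $\operatorname{ran}T^*$ is supported in $J$, so $\operatorname{ran}T_S=\operatorname{ran}T$. For $v=T^*z$ with $z\in\operatorname{ran}T$, it follows that

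$$\|v_S\|=\|T_S^*z\|\ge\frac{\|z\|}{\kappa(T)}\ge\frac{\|v\|}{\|T\|\kappa(T)}.$$

Hence $\|(I-P)_{JJ}\|\le1-(\|T\|\kappa(T))^{-2}$, and every eigenvalue of $P_{JJ}$ is at least $(\|T\|\kappa(T))^{-2}$. There are $|J|\le\dim\ker T$ eigenvalues, and at most $\operatorname{rank}T$ of them differ from $1$. ∎

**Remark 4.2.** No bound valid for all depths and all separable activations can be smaller than $\kappa(T)$. Indeed, if $R_n$ is the projector onto the coordinates in $S$, the stationary iterates started at zero converge to $T_S^\dagger y$.

### 4.5 Sharpness for iterative soft thresholding

Proposition 3.2 and Remark 4.2 suggest that the true constant might be of order $\kappa(T)$. We show that this is false for ISTA [21] itself:

$$x_0=0,\qquad x_n=\operatorname{prox}_{\mu\|\cdot\|_1}\big(x_{n-1}-T^*(Tx_{n-1}-y)\big), \tag{12}$$

where $\mu>0$ is fixed.

The first step is to make (12) follow a prescribed sequence of erasures. We write $Z_J$ for the operator that erases the coordinates in $J$.

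**Lemma 4.3.** *Let $T_0\colon\mathbb R^N\to\mathbb R^M$ be surjective. Let $J_1,\dots,J_m$ be sets of coordinates such that, for each $n$,*

- *the columns of $T_0$ indexed by $J_n$ are linearly independent;*
- *some $v_n\in\operatorname{ran}T_0^*$ vanishes exactly on $J_n$.*

*Let $w\ne0$, $\delta_0=0$ and $\delta_n=Z_{J_n}(\delta_{n-1}-T_0^*(T_0\delta_{n-1}-w))$. For every $\ell<\|\delta_m\|/\|w\|$, there are matrices $G$ arbitrarily close to $I$, with $\|G\|\le1$, such that (12) with $T=G\,(T_0\oplus I_{M(m-1)})$ satisfies $\operatorname{Lip}(x_m)>\ell$.*

*Proof.* **Choice of $G$.** Let $\Sigma$ be the block shift on $(\mathbb R^M)^m$. For small $s>0$, let $G$ be the positive square root of $(1-2s)I+s(\Sigma+\Sigma^*)$. Then $\|G\|\le1$, and $G\to I$ as $s\to0$.

Let $p_n(y)$ be the argument of the proximity operator in (12). Soft thresholding differs from the identity by a bounded map. Hence $p_n$ differs by a bounded continuous map from

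$$L_ny=T^*\sum_{l<n}(I-TT^*)^ly.$$

Set $A=T_0T_0^*\oplus I$. The first $N$ coordinates of $L_ny$ equal $T_0^*z_n$, where $z_n$ is the first block of $\sum_{l<n}(I-G^2A)^lGy$.

The matrix $I-G^2A$ is block tridiagonal, with superdiagonal blocks $-sI$. Thus $z_n$ depends only on the first $n$ blocks of $Gy$, and the $n$-th block has coefficient $(-s)^{n-1}$. The map $y\mapsto(z_1,\dots,z_m)$ is therefore bijective.

**Choice of the data.** Choose $\overline y$ such that $T_0^*z_n=v_n$ for all $n$. The linear map $\Lambda\colon y\mapsto((L_ny)_{J_n})_n$ vanishes at $\overline y$. It is surjective, by the independence assumption. For $t>0$, the map

$$\zeta\mapsto\big(p_n(t\overline y+\Lambda^\dagger\zeta)_{J_n}\big)_n$$

differs from the identity by a continuous map, bounded by a constant $C$ that does not depend on $t$. By Brouwer's theorem, it has a zero with $\|\zeta\|\le C$.

At the corresponding point $y$, we have $p_{n,i}=0$ for $i\in J_n$. For the other $i\le N$, we have $p_{n,i}=tv_{n,i}+O(1)$, which exceeds $\mu$ in modulus when $t$ is large.

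**Conclusion of the proof.** Perturb $y$ by a small multiple of $(w,0)$. The difference quotients satisfy

$$\widetilde\delta_n=(Z_{J_n}\oplus\Theta_n)\big(\widetilde\delta_{n-1}-T^*(T\widetilde\delta_{n-1}-(w,0))\big),$$

where $\Theta_n$ is diagonal with entries in $[0,1]$. As $s\to0$, we have $\widetilde\delta_m\to(\delta_m,0)$, uniformly in the matrices $\Theta_n$. ∎

**Theorem 4.3.** *In each of the following cases, $T$ can be chosen so that $\|T\|\le1$, $\|T^\dagger\|\le3/2$, and the Lasso has a unique solution, which is a $\kappa(T)$-Lipschitz function of $y$.*

1. *For every $m\ge2$, there exists $T$ with $\kappa(T)\le3$ such that (12) satisfies*
$$\operatorname{Lip}(x_m)\ge\sqrt m/40.$$
2. *For every integer $k\ge1$ and every $\kappa\ge3$, there exist $T$ and $m$ with $\dim\ker T=k$ and $\kappa(T)\le\kappa$ such that (12) satisfies*
$$\operatorname{Lip}(x_m)\ge(\kappa/20)^k.$$

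The corresponding upper bounds in Theorem 4.2 are $\sqrt m$ and $\frac32\kappa^k$.

*Proof.* **Cells.** Let $0<\sigma\le1/2$ and $\rho=\sqrt{1-\sigma^2}$. A *cell* is a copy of $\mathbb R^3$, with canonical coordinates $(\alpha,\beta^+,\beta^-)$. We also use the orthonormal coordinates $(\xi,d,f)$ defined by

$$\alpha=\sigma\xi-\rho d,\qquad\beta^\pm=(\rho\xi+\sigma d\pm f)/\sqrt2.$$

Only $d$ and $f$ will be observed. Erasing $\alpha$ performs

$$(\xi,d)\leftarrow(\rho^2\xi+\sigma\rho d,\ \sigma\rho\xi+\sigma^2d). \tag{13}$$

Erasing $\beta^-$ when $f=0$ produces $f=(\rho\xi+\sigma d)/2$.

The map from a cell to $(d,f)$ has orthonormal rows and unit kernel vector $z=(\sigma,\rho/\sqrt2,\rho/\sqrt2)$. Its column submatrices have Gram matrices $I-z_Sz_S^*$, so its constant $\kappa$ equals $1/\sigma$.

To *couple* two observed variables means to multiply this pair by the positive definite matrix $\Gamma$ such that

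$$I-\Gamma^2=\frac14\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

We have $\|\Gamma\|=1$ and $\|\Gamma^{-1}\|=\sqrt2$. Apart from the data term, a gradient step replaces both variables of a coupled pair by a quarter of their sum. It sets the uncoupled observed variables to zero and leaves every $\xi$ unchanged.

**Common properties.** Below, $T_0$ is a direct sum of cell maps and possibly an orthogonal matrix, followed by couplings of disjoint pairs. Hence $\|T_0\|\le1$, $\|T_0^\dagger\|\le\sqrt2$ and, by (3), $\kappa(T_0)\le\sqrt2/\sigma$.

Each layer will erase at most one coordinate per cell. Since $z$ has three nonzero entries, both hypotheses of Lemma 4.3 hold. For $G$ close to $I$, the resulting $T$ satisfies $\|T^\dagger\|\le3/2$ and $\kappa(T)\le3/(2\sigma)$, and its kernel has one dimension per cell.

Two Lasso solutions differ by an element of $\ker T$ and share the subgradient $\nu=T^*(y-Tx)/\mu$. If they differ on a cell, they differ on all three of its coordinates, and $\nu$ has entries $\pm1$ there. This contradicts $\nu\perp\ker T$, because no signed sum of the entries of $z$ vanishes. The solution is thus unique, and Proposition 3.2 applies.

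**Proof of 1.** Take $\sigma=1/2$ and a power of two $q\ge m$. Use cells indexed by $0,\dots,q-1$ and an additional block $u\in\mathbb R^q$. This block is observed through its Walsh transform

$$h_j=q^{-1/2}\sum_i(-1)^{i\cdot j}u_i,$$

where indices are read as binary vectors. Couple $h_j$ with $d_j$ for every $j$. Choose $w$, with $\|w\|\le\sqrt2$, so that the data term adds $1$ to $h_0$ and nothing else.

For $1\le n<m$, we prescribe two erasures.

- Layer $n$ erases the $u_i$ for which $i\cdot n$ is odd. This performs $h_j\leftarrow(h_j+h_{j\oplus n})/2$, where $\oplus$ is bitwise addition.
- Layer $n+1$ erases $\alpha_n$.

In the coordinates $(h,\xi,d,f)$, all these operations have nonnegative coefficients. We have $h_0\ge1$ after each gradient step, hence $h_n\ge1/2$ after layer $n$. The next gradient step gives $d_n\ge1/8$, and (13) then gives $\xi_n\ge\sqrt3/32$. Later layers leave $\xi_n$ unchanged. Consequently,

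$$\frac{\|\delta_m\|}{\|w\|}\ge\frac{\sqrt3}{32}\sqrt{\frac{m-1}2}>\frac{\sqrt m}{40},$$

and Lemma 4.3 concludes.

**Proof of 2.** Take $\sigma=3/(2\kappa)$ and cells $1,\dots,k$. Couple $f_j$ with $d_{j+1}$ for $j<k$, and let $w$ be the unit vector along $d_1$.

Call a state *at rest* if $d_1=1$ and all other observed variables vanish. Gradient steps fix such states. From any state, layers without erasure converge to the state at rest with the same $\xi$. Call a state *reachable* from another if it is a limit of outputs of finite sequences of layers, each erasing at most one coordinate. By continuity, this relation is transitive.

Set $a_1=\rho^2/\sigma$ and $a_{j+1}=\rho^3a_j/(8\sigma)$. We prove the following claim by induction on $j$:

> From every state at rest, one can reach a state at rest with $\xi_j\ge a_j$ and with $\xi_i$ unchanged for $i>j$.

For $j=1$, erase $\alpha_1$ repeatedly. By (13), $\xi_1\leftarrow\rho^2\xi_1+\sigma\rho$, and this recursion converges to $\rho/\sigma>a_1$.

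Assume the claim for some $j<k$, and perform the following cycle.

1. Reach a state at rest with $\xi_j\ge a_j$.
2. Erase $\beta_j^-$, which gives $f_j\ge\rho a_j/2$.
3. In the next layer, the gradient step gives $d_{j+1}\ge\rho a_j/8$. Erase $\alpha_{j+1}$.
4. Return to rest.

The cycle leaves $\xi_i$ unchanged for $i>j+1$. By (13), it replaces $\xi_{j+1}$ by at least $\rho^2\xi_{j+1}+\sigma\rho^2a_j/8$. The fixed point of this affine map is $\rho^2a_j/(8\sigma)>a_{j+1}$, so finitely many cycles prove the claim for $j+1$.

Since $\rho^2\ge3/4$, we have $a_k>(13\sigma)^{-k}>(\kappa/20)^k$. Some finite sequence of layers started at zero therefore gives $\|\delta_m\|>(\kappa/20)^k$, and Lemma 4.3 concludes. ∎

**Remark 4.3.** If the thresholds are learned per layer and per coordinate, Lemma 4.3 is not needed: a zero threshold keeps a coordinate and a large one erases it. With $\kappa=40$, we obtain networks in dimension $N=3k$ whose Lipschitz constant is at least $2^{N/3}$. For the same operator, all the estimators of Proposition 3.2 are $40$-Lipschitz.

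## 5 Illustrations

### 5.1 Real and complex soft thresholding

Consider ISTA for $\Phi(x)=\frac12\|Tx-y\|^2+\|x\|_1$, with $x_0=0$, stepsize $\lambda=2/3$, and

$$T=\begin{pmatrix}1&0&1/2\\0&1&1/2\end{pmatrix}.$$

Here $\|T\|^2=3/2$, $\|T^\dagger\|=1$ and $\Delta(T)=1/6$. On real data, Theorem 4.2 gives $\operatorname{Lip}(x_m)\le\sqrt6$ for every $m$. On complex data the penalty is no longer polyhedral, and the same algorithm satisfies

$$\operatorname{Lip}(x_m)\ge\sqrt m/36\qquad(m\ge5).$$

To see this, let $z=(1,e^{\mathrm it})$ and $y=2z$, with $0\le t<\pi$. For $t=0$, every iterate after $x_0$ equals $\frac23(1,1,1)$. For any $t$ and $x$,

$$\Phi(x)\ge\operatorname{Re}\langle z,y-Tx\rangle-\tfrac12\|z\|^2+\|x\|_1\ge3+\big(1-\cos(t/2)\big)|x_3|,$$

and $\Phi(\widehat x)=3$ at $\widehat x=(1,e^{\mathrm it},0)$. By [22, Theorem 3.1],

$$\Phi(x_m)-3\le\frac{\|\widehat x\|^2}{2\lambda m}=\frac3{2m}.$$

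Choose $t$ so that $1-\cos(t/2)=9/(2m)$. The third coordinate of $x_m$ then has modulus at most $1/3$. It has thus moved by at least $1/3$, while $y$ has moved by $4\sin(t/2)\le12/\sqrt m$.

### 5.2 Group sparsity

Once a bias is allowed, this instability occurs for essentially every noninjective operator.

**Proposition 5.1.** *Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_l$ with $\dim\mathcal X_j\ge2$, and let $R$ be the proximity operator of the sum of the Euclidean norms of the blocks. Suppose that $T$ is noninjective, is nonzero on each block, and satisfies $\|T\|\le1$. Then there exists $\gamma>0$ such that, for every $m$, network (7) satisfies $\operatorname{Lip}(x_m)\ge\gamma\sqrt m$ for some $c$ and $x_0$.*

The proof is in Appendix B. By (11), the order $\sqrt m$ cannot be exceeded.

### 5.3 Compact operators

Let $T$ be a compact operator on the real space $\ell^2$, with $\|T\|\le1$. Run (12) with $\|y\|\le\varrho$. The objective decreases, so $\|Tx_n-y\|\le\varrho$. Every coordinate with $\varrho\|Te_i\|\le\mu$ therefore stays at zero.

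Since $\|Te_i\|\to0$, only finitely many coordinates remain, and Theorem 4.2 applies to them. ISTA is thus Lipschitz on bounded sets uniformly in $m$, without any injectivity assumption.

### 5.4 Other splitting schemes

Lemma 4.1 is not tied to the forward-backward algorithm. Let $z^+=\Psi(z,y)$ be a continuous piecewise affine layer on a Euclidean space. Suppose that its increments satisfy

$$\|\delta z^+\|^2+a\|\delta z^+-\delta z\|^2\le\|\delta z\|^2+b\|\delta y\|^2,\qquad a>0. \tag{14}$$

Its finitely many linear parts $(A,B)$ satisfy the same inequality. Taking $\delta y=0$ shows that $A$ is a paracontraction. Taking $\delta z$ arbitrarily large in $\operatorname{Fix}A$ shows that $\operatorname{ran}B\perp\operatorname{Fix}A$. By Lemma 4.1, the iterates are Lipschitz in $y$ uniformly in the depth.

As an example, apply the Chambolle–Pock algorithm to $\frac12\|Tx-y\|^2+g(x)+h(Dx)$, with $g$ and $h$ convex and piecewise linear-quadratic. Under the strict stepsize condition, it is a proximal point iteration in a fixed Euclidean metric [23], for the operator

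$$(x,u,v)\mapsto\big(\partial g(x)+T^*u+D^*v,\ \ u+y-Tx,\ \ \partial h^*(v)-Dx\big).$$

In that metric, monotonicity gives

$$\langle\delta z-\delta z^+,\delta z^+\rangle\ge\|\delta u^+\|^2+\langle\delta y,\delta u^+\rangle\ge-\tfrac14\|\delta y\|^2.$$

This is (14) with $a=1$ and $b=1/2$.

## 6 Conclusion

Firm nonexpansiveness alone does not decide whether an unfolded network remains stable as it deepens. In finite dimension, stability for all degradation operators and all biases holds exactly for activations of polyhedral type. For separable activations, the constant is controlled by the minors of the projector onto the kernel, and it can be exponentially larger than the constant of the variational problem.

Some questions remain open. The necessity part of Theorem 4.1 uses arbitrary biases, and we have not characterized stability when $c=0$. We have proved that the exponent $\dim\ker T$ is optimal, but not the exponent $\operatorname{rank}T$. Finally, Lemma 4.3 enlarges the ambient space, so growth exponential in $N$ is established for learned thresholds only.

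## Appendix A. Proof of Corollary 4.1

If $C$ is a polyhedron, Proposition 3.1 applies. Conversely, suppose that (4) holds with generators $v_jv_j^*$, and let $V$ be the direction space of the affine hull of $C$.

Consider the relative boundary points $q$ at which $C$ has a unique unit outer normal $\nu\in V$. The tangent cone at such a point is $\{h\in V:\langle h,\nu\rangle\le0\}$. Within its affine hull, $C$ is the intersection of the corresponding half-spaces [24, Theorem 18.8]. It thus suffices to show that finitely many normals $\nu$ occur.

**Support function.** Here $I-R=P_C$. Applying (4) to $q'\in C$ and $q+t\nu$ gives

$$q'-q=\sum_ja_j\langle v_j,q'-q-t\nu\rangle v_j,\qquad a_j\ge0.$$

Let $E=\operatorname{span}\{v_j:v_j\perp\nu\}$. Taking $t$ large shows that $C-q$ lies in the closed cone $E-\operatorname{cone}\{\langle v_j,\nu\rangle v_j\}$. So does the tangent cone. The former cone meets $\nu^\perp$ exactly in $E$, whence $V\cap\nu^\perp=V\cap E$. There are finitely many possible spaces $E$, and therefore finitely many normals.

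**Indicator function.** Suppose that $\nu$ is not a multiple of any $P_Vv_j$. Choose $h\in V\cap\nu^\perp$ such that $\langle v_j,h\rangle\neq0$ whenever $P_Vv_j\ne0$. Set $h_\pm=h\pm s\nu$, with $s>0$ so small that these inner products keep their signs.

For small $r>0$, the point $q-rh_+$ belongs to $C$. Applying (4) to it and to $q+t\nu$ gives

$$t\nu=\sum_ja_j\langle v_j,rh_++t\nu\rangle v_j,\qquad a_j\ge0.$$

Take the inner product with $h_-$. For small $t>0$, the left side is negative and the right side is nonnegative, a contradiction. ∎

## Appendix B. Proof of Proposition 5.1

Choose a smallest set $S$ of blocks that carries unit vectors $u_j\in\mathcal X_j$ with $(Tu_j)_{j\in S}$ linearly dependent. Fix $i\in S$. We claim that another choice of $u_i$ makes this family independent.

If $S=\{i\}$, this holds because $T$ is nonzero on $\mathcal X_i$. Otherwise, $(Tu_j)_{j\ne i}$ is independent by minimality. If the claim failed, $T\mathcal X_i$ would lie in its span. The coefficient of one fixed $Tu_j$ would then be a linear form on $\mathcal X_i$. As $\dim\mathcal X_i\ge2$, this form would vanish at a unit vector, contradicting the minimality of $S$.

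Let $E=\operatorname{span}\{u_j:j\in S\}$. The unit sphere of $\mathcal X_i$ is connected. As $u_i$ varies, the smallest singular value of $T|_E$ therefore takes every value in some interval $[0,s_0]$ with $s_0>0$. Choose $E$ so that this value is $s=s_0/\sqrt m$.

Let $p=(1+t)\sum_{j\in S}u_j$ with $t>0$, and take $x_0=Rp$ and $c=p-x_0+T^*Tx_0$. For $y=0$, the argument of $R$ equals $p$ in every layer. As $t\to0$, we have $R'(p)\to P_E$, so the Jacobian of $x_m$ at $y=0$ tends to

$$\sum_{n<m}(I-P_ET^*TP_E)^nP_ET^*.$$

The norm of this operator is at least $(1-(1-s^2)^m)/s\ge(1-e^{-s_0^2})\sqrt m/s_0$. ∎
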